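# Conformal LORD-CI with Online Calibration Data: Sharp Error Rates and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal LORD-CI controls the false coverage rate (FCR) at level $\alpha$ under monotone decision driven selection, provided that it calibrates on offline data only. Sale and Ramdas (2025) left open whether the online data may be used too. We show that they may not, and we determine the worst-case FCR to first order as $\alpha\to0$. It is $\alpha\log\log(1/\alpha)$ when the levels and the selection rules are both monotone, and the LORD++ update attains this. It is $\alpha\log(1/\alpha)$ when only the rules must be monotone, and $\frac12\alpha\log^2(1/\alpha)$ for general decision driven rules. The upper bounds hold uniformly in the distribution and the horizon. For monotone rules, we restore finite-sample FCR control by a rank correction that does not grow with time, and we show that its size is optimal up to a constant factor for small $\alpha$.

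## 1 Introduction

*Split conformal prediction* turns a pre-trained model and a labeled calibration sample into prediction intervals with distribution-free marginal coverage (Vovk et al., 2005). In the *online selective* setting, pairs $(X_t,Y_t)$ arrive one at a time. An interval $\widehat C_t(X_t)$ is reported only if a selection decision $S_t$ equals one, and the label is revealed afterwards. Errors are measured by the false coverage proportion and its mean:

$$
\mathrm{FCP}(T)=\frac{\sum_{t=0}^T S_t\mathbf 1\{Y_t\notin\widehat C_t(X_t)\}}{1\vee\sum_{t=0}^TS_t},\qquad \mathrm{FCR}(T)=\mathbb E[\mathrm{FCP}(T)].
$$

The LORD-CI method of Weinstein and Ramdas (2020) reports *marginal* intervals at levels $\alpha_t$, spending at most $\alpha$ per selection. Sale and Ramdas (2025, Proposition 6.1) proved that its conformal version has $\mathrm{FCR}(T)\le\alpha$ when the calibration set is a fixed offline sample. Their proof assumes monotone selection rules. A fixed sample is a real limitation: with $n$ offline points, every level below $1/(n+1)$ gives an infinite interval, however many labels have arrived since. They left open whether the guarantee survives when the online data are added.

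We answer this question in the negative and find the best guarantee that remains.

| Selection rules | Levels | Worst-case FCR as $\alpha\to0$ |
|---|---|---|
| monotone | monotone, or just LORD++ | $(1+o(1))\,\alpha\log\log(1/\alpha)$ |
| monotone, or just fixed in advance | arbitrary | $(1+o(1))\,\alpha\log(1/\alpha)$ |
| decision driven | arbitrary, or just monotone | $(\frac12+o(1))\,\alpha\log^2(1/\alpha)$ |

The failure arises because a long run without selections can reveal that the calibration scores are unusually small. It is less obvious that any nontrivial bound holds at all horizons, since a growing calibration set is arbitrarily unrepresentative infinitely often. Indeed, a procedure that sees the past features can push the FCR to one (Remark 6.2). A decision driven procedure, however, must make selections in order to find these moments, and those selections enlarge the denominator of the FCP. Proposition 5.4 quantifies this.

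Section 2 fixes notation, and Section 3 states the main theorem. Sections 4 and 5 treat the lower and upper bounds. Section 6 gives the correction and its optimality. We close with related work and a discussion. Standard tools are in Appendix A, and the remaining proofs are in Appendix B.

## 2 Problem Setup

Let $Z_i=(X_i,Y_i)$, $i\ge-n$, be i.i.d., where the $n\ge0$ negative indices form the offline data. By de Finetti's theorem, our upper bounds extend to infinite exchangeable sequences. Let $R$ be a fixed non-conformity score, and let $R_i=R(X_i,Y_i)$. Write

$$
\mathcal J_t=\{-n,\dots,t-1\},\qquad N_t=n+t+1,\qquad \rho_t=\sum_{j=0}^tS_j,\qquad L=\log(1/\alpha).
$$

Let $\mathcal F_t=\sigma(S_0,\dots,S_t)$, which is trivial for $t<0$.

**Definition 2.1.** Selection rules are *decision driven* if $S_t=\mathcal S_t(X_t;S_0,\dots,S_{t-1})$ for deterministic measurable maps $\mathcal S_t$. They are *monotone* if, in addition, $\mathcal S_t(x;\cdot)$ is coordinatewise nondecreasing for every $t$ and $x$.

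**Definition 2.2.** *LORD-CI levels* are functions $\alpha_t=\alpha_t(S_0,\dots,S_{t-1})\in[0,1)$ that satisfy

$$
\sum_{t=0}^T\alpha_t\le\alpha(1\vee\rho_T)\qquad\text{for all }T\ge 0.\tag{1}
$$

They are *monotone* if each $\alpha_t$ is coordinatewise nondecreasing.

The standard monotone example is the LORD++ update (Ramdas et al., 2017):

$$
\alpha_t=W_0\gamma_{t+1}+(\alpha-W_0)\gamma_{t-\tau_1}+\alpha\sum_{j\ge2}\gamma_{t-\tau_j}.\tag{2}
$$

Here $\tau_j$ is the time of the $j$th selection and $W_0\in(0,\alpha)$. The sequence $(\gamma_i)_{i\ge1}$ is positive, nonincreasing and sums to one, and $\gamma_i=0$ for $i\le0$.

Zero levels are allowed only for convenience. In our examples they can be avoided by using the target $(1-\varepsilon)\alpha$ and adding $\varepsilon\alpha2^{-t-1}$ to $\alpha_t$, for arbitrarily small $\varepsilon$. The addition only shrinks the intervals.

**The uniform model.** All our examples use $X\sim\mathrm{Unif}[0,1]$ and $Y=\pm X$ with an independent fair sign. The score is the absolute residual of the true regression function, so $R_i=|Y_i|=X_i$. Put $U_i=1-X_i$. Using *threshold* $u$ at time $t$ means that $S_t=\mathbf 1\{U_t\le u\}$. A step is *forced* if $u=1$, and *idle* if nothing is selected.

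## 3 Conformal LORD-CI with Online Data

The procedure under study reports the usual conformal interval, calibrated on all of $\mathcal J_t$:

$$
\widehat C_t(X_t)=\{y:R(X_t,y)\le\text{the $k_t$th largest of }(R_i)_{i\in\mathcal J_t}\},\qquad k_t=\lfloor\alpha_tN_t\rfloor.\tag{3}
$$

If the *rank* $k_t$ is zero, the interval is the whole label space. In the uniform model, $Y_t$ is miscovered exactly when fewer than $k_t$ earlier points have $U_i<U_t$.

A short argument shows that no tuning of (2) preserves the guarantee.

**Proposition 3.1.** *For every $\alpha\in(0,1)$, $n$, $W_0$ and $(\gamma_i)$, there are monotone threshold rules under which (2) and (3) give $\mathrm{FCR}(T)>\alpha$ for all large $T$.*

*Proof.* Choose $u<1$ and an integer $J$ with $u(J-1)/J>\alpha$. Use threshold $u$ for $M$ steps, and let $E$ be the event that none of them is selected. Force the next $J$ steps. After that, stay idle on $E$ and force every step on $E^c$. These rules are monotone, and $\mathbb P(E)>0$.

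On $E$, the last $J-1$ forced steps have $\alpha_t\ge(\alpha-W_0)\gamma_1$, so $k_t>n+J$ if $M$ is large. At most $n+J$ calibration points have $U_i\le u$. Each of these steps is therefore miscovered whenever $U_t\le u$, and $\mathbb E[\mathrm{FCP}(T)\mid E]\ge u(J-1)/J$ for $T\ge M+J$.

On $E^c$ we have $\alpha_t\to\alpha$. The Glivenko–Cantelli theorem and the strong law give $\mathrm{FCP}(T)\to\alpha$ almost surely. The claim follows by bounded convergence. ∎

The excess in this example is tiny. Our main result determines how large it can be. By the *worst-case FCR* we mean the supremum of $\mathrm{FCR}(T)$ for (3) over distributions, scores, horizons, and the indicated rules and LORD-CI levels.

**Theorem 3.2.** *As $\alpha\to0$, the following hold uniformly in $n$.*

*(i) For monotone rules and monotone levels, the worst-case FCR is $(1+o(1))\,\alpha\log L$. The lower bound holds for LORD++ levels, with a suitable $(\gamma_i)$, at a horizon $T=O((n+1)\alpha^{-5/4})$.*

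*(ii) For monotone rules and arbitrary levels, it is $\alpha(L+O(\log L))$. The lower bound holds for thresholds fixed in advance.*

*(iii) For decision driven rules and arbitrary levels, it is $(\frac12+o(1))\,\alpha L^2$. The lower bound holds for monotone levels.*

## 4 Lower Bounds

The three constructions share one mechanism. Suppose that threshold $\lambda/N$ is applied to nearly all of the first $N$ points. With probability about $e^{-\lambda}$, nothing is selected. The smallest $U_i$ is then very likely to exceed $\lambda/N$, so an interval at level $1/N$ errs about $\lambda$ times too often. The constructions differ in how many such probes they can afford.

### 4.1 LORD++ levels

*Proof of the lower bound in Theorem 3.2(i).* Let $\alpha$ be small, and set

$$
K=\lceil L^3\rceil,\qquad J=\Big\lfloor\frac{L}{4\log K}\Big\rfloor,\qquad\lambda=\log\frac{J}{\log L}=(1-o(1))\log L .
$$

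For $1\le j\le J$, put

$$
g_j=(n+1)K^j,\qquad m_j=K^{J+j},\qquad n_j=\Big\lceil\frac{g_j}{(1-1/L)\alpha}\Big\rceil,\qquad u_j=\frac\lambda{n_j}.
$$

Let $n_0=(n+1)/2$ and $H=g_J$. Take $\gamma_i=(1-1/L)/H$ for $1\le i\le H$, followed by any admissible tail of mass $1/L$. Note that $m_j\le\alpha^{-1/2}$, that $m_jg_j\le\sqrt\alpha\,n_j$, and that $2n_{j-1}\le4n_j/K$.

*The rules.* Force time $0$. Phase $j$ consists of the times with $2n_{j-1}<N_t\le2n_j$.

- Its *probing stage* lasts while $N_t\le n_j$ and uses threshold $u_j$.
- Its *spending stage* consists of the next $m_jg_j$ steps. The first of every $g_j$ steps is forced, and the others use threshold $u_j$.
- The rest of the phase is idle.

Phase $j$ is run if every earlier probing stage contains a selection. Otherwise it is entirely idle. These rules are monotone. Let $T$ be the end of phase $J$, so that $T=O((n+1)\alpha^{-5/4})$.

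Consider a step of spending stage $j$ after its first $H$ steps. The preceding $H$ steps contain $H/g_j$ forced selections, so (2) gives

$$
\alpha_t\ge(1-1/L)\alpha/g_j\ge1/N_t.\tag{4}
$$

*Some probe succeeds.* Let $E_j$ be the event that phase $j$ is run and that, before its spending stage, no point has $U_i\le u_j$ and at most $3m_j/K$ selections are made. On $E_j$ all later phases are idle, so these events are disjoint. Consider three exceptional events.

- Each probing stage $j$ contains a point with $U_t\le u_j$. Since $(1-u_j)^{n_j}\ge e^{-\lambda}/2$, this has probability at most $\exp(-Je^{-\lambda}/2)=o(1)$.
- For some $j$, a point before phase $j$ has $U_i\le u_j$. This has probability at most $4J\lambda/K=o(1)$.
- More than $K$ times $t$ have $U_t\le u_j$, where $j$ is the phase containing $t$. This has probability at most $2J\lambda/K=o(1)$.

At most $2m_j/K$ forced selections precede spending stage $j$, and $K\le m_j/K$. So some $E_j$ occurs outside the exceptional events, and $\sum_j\mathbb P(E_j)\to1$.

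*The errors.* The data in spending stage $j$ are independent of $E_j$. The probability that exactly one of them has $U_t\le u_j$, and that it comes after the first $H$ steps, is

$$
(m_jg_j-H)\,u_j(1-u_j)^{m_jg_j-1}=(1-o(1))\,\alpha\lambda m_j,
$$

uniformly in $j$. On $E_j$, that point is selected and has the smallest $U$ so far. By (4), it is miscovered. Moreover, $\rho_T\le(1+3/K)m_j+1$. Hence $\mathrm{FCR}(T)\ge(1-o(1))\alpha\lambda$. ∎

### 4.2 Thresholds fixed in advance

Levels that need not be monotone can save their budget until a probe succeeds. We state this construction for a general rank, since Section 6 uses it again. Let $F_k(x)=\mathbb P(\mathrm{Poisson}(x)<k)$.

**Lemma 4.1.** *Fix $k\ge1$ and $c>0$. Suppose that the interval uses a rank of at least $k$ whenever $\alpha_tN_t=c$. If $0<\lambda<\lambda'$ and*

$$
c\int_\lambda^{\lambda'}\frac{F_k(x)}x\,dx<\alpha\lambda',\tag{5}
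$$

*then there are deterministic thresholds and LORD-CI levels for which*

$$
\limsup_{T\to\infty}\mathrm{FCR}(T)\ge\frac1{\lambda'}\int_\lambda^{\lambda'}F_k(x)\,dx .
$$

*Proof.* Take an integer $n_0\ge\max(n+1,2c,\lambda')$, and let $n_j=2^{j^2}n_0$. Phase $j\ge1$ consists of the times with $n_{j-1}<N_t\le n_j$, and it uses threshold $u_j=\lambda'/n_j$. Earlier times are idle.

A time $t$ in phase $j$ *requests* the level $c/N_t$ if $N_tu_j\ge\lambda$ and the phase has had fewer than $k$ selections so far. Grant the request if the total spent then remains at most $\alpha\rho_{t-1}$. In all other cases, set $\alpha_t=0$. Then (1) holds.

For each phase, consider the number of selections, the sum of the requested levels, and the number of selections at requesting times. These triples are independent across phases and have bounded variances. By the Poisson approximation to the binomial, their means converge to

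$$
\lambda',\qquad c\int_\lambda^{\lambda'}\frac{F_k(x)}x\,dx,\qquad\int_\lambda^{\lambda'}F_k(x)\,dx .
$$

Their running averages have the same limits almost surely. By (5), the requests through phase $j$ eventually total less than $\alpha$ times the selections through phase $j-1$. So all but finitely many requests are granted.

Since $\sum_jn_{j-1}u_j<\infty$, almost surely no point before phase $j$ has $U_i\le u_j$ once $j$ is large. A point selected at a requesting time then has fewer than $k$ predecessors with smaller $U$, and so it is miscovered. Apply Fatou's lemma along the ends of the phases. ∎

*Proof of the lower bound in Theorem 3.2(ii).* Take $k=c=1$ and $\lambda'=\lambda+1$, where $\lambda$ solves

$$
(1-e^{-1})e^{-\lambda}=\alpha\lambda(\lambda+1).
$$

Then (5) holds, and the lower bound in Lemma 4.1 equals $\alpha\lambda=\alpha(L-2\log L-O(1))$. ∎

The effect is visible at conventional levels. For $\alpha=0.05$, $k=c=1$, $\lambda=1.2$ and $\lambda'=3$, condition (5) reads $0.1453\ldots<0.15$. The resulting FCR exceeds $0.083$.

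### 4.3 General decision driven rules

A rule that need not be monotone can also stop selecting as soon as it detects an error. After $r$ selections, it can afford probes with $\lambda\approx\log r$. Each further selection then buys an error with probability about $\alpha\log r$, and stopping there leaves an FCP of $1/r$. This suggests an FCR of

$$
\sum_{r\le1/\alpha}\frac{\alpha\log r}{r}\approx\frac{\alpha L^2}2.
$$

Appendix B.1 gives the construction and its proof.

## 5 Upper Bounds

Fix $T$. For $t<0$ and $t>T$, set $S_t=\alpha_t=k_t=0$, which preserves monotonicity. Lemmas 5.1–5.3 and Proposition 5.4 hold for *any* $\mathcal F_{t-1}$-measurable ranks $k_t\in\{0,\dots,N_t-1\}$.

By the randomized probability integral transform, we may attach to each $Z_i$ a uniform variable $U_i$ so that the pairs $(Z_i,U_i)$ are i.i.d. and, almost surely, $R_i>R_j$ implies $U_i<U_j$. Let $Q_t$ be the $k_t$th smallest of $(U_i)_{i\in\mathcal J_t}$, with $Q_t=0$ if $k_t=0$. Miscoverage at time $t$ implies $U_t<Q_t$. Define

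$$
q_t=\mathbb E[Q_t\mid\mathcal F_{t-1}],\qquad\Psi=\mathbb E\Big[\frac{\sum_tq_t}{1\vee\rho_T}\Big].
$$

### 5.1 Conditioning on the decisions

For decision driven rules, the event $\{S_0=s_0,\dots,S_t=s_t\}$ has the product form $\bigcap_{j=0}^t\{X_j\in\mathcal A_j\}$. Given $\mathcal F_t$, the pairs $(Z_j,U_j)$ are therefore independent. The conditional law of the $j$th pair does not change after time $j$. Put

$$
\pi_j(u)=\mathbb P(U_j\le u\mid\mathcal F_j),\qquad\bar S_j=\mathbb E[S_j\mid\mathcal F_{j-1}],\qquad c_j=|S_j-\bar S_j|.
$$

Each $\pi_j$ is a continuous distribution function. The observed value of $S_j$ has conditional probability $1-c_j$, so

$$
\mathbb E[\pi_j(u)\mid\mathcal F_{j-1}]=u,\qquad u-\pi_j(u)\le c_j.\tag{6}
$$

Let $e_t=\mathbb P(S_t=1,\,Y_t\notin\widehat C_t(X_t)\mid\mathcal F_t)$. By the product form, conditioning on $\mathcal F_T$ gives the same value. Thus

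$$
\mathrm{FCR}(T)=\mathbb E\Big[\frac{\sum_te_t}{1\vee\rho_T}\Big],\qquad0\le e_t\le S_t,\qquad\mathbb E[e_t\mid\mathcal F_{t-1}]\le q_t.\tag{7}
$$

The next lemma is the argument of Weinstein and Ramdas (2020, Lemma 1), with $q_t$ in place of $\alpha_t$.

**Lemma 5.1.** *For monotone rules, $\mathrm{FCR}(T)\le\Psi$.*

*Proof.* Let $h_t$ be the mean of $1/(1\vee\rho_T)$ when the process is continued from the history $(S_0,\dots,S_{t-1},1)$. By Lemma A.1, $h_t\le\mathbb E[1/(1\vee\rho_T)\mid\mathcal F_{t-1}]$. Since $e_t=0$ when $S_t=0$,

$$
\mathbb E\Big[\frac{e_t}{1\vee\rho_T}\Big]=\mathbb E[e_th_t]\le\mathbb E[q_th_t]\le\mathbb E\Big[\frac{q_t}{1\vee\rho_T}\Big].
$$

Summing over $t$ proves the claim. ∎

The calibration data are not exchangeable given the decisions. A leave-one-out inequality replaces the usual rank argument.

**Lemma 5.2.** $\mathbb E\big[\sum_{j\in\mathcal J_t}\pi_j(Q_t)\mid\mathcal F_{t-1}\big]\le k_t$.

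*Proof.* Work conditionally on $\mathcal F_{t-1}$, and assume $k_t\ge1$. Let $Q^{-j}$ be the $k_t$th smallest calibration value after deleting $U_j$, or $1$ if too few values remain. Then $Q^{-j}\ge Q_t$, and $Q^{-j}$ is independent of $U_j$. Hence

$$
\mathbb E[\pi_j(Q_t)]\le\mathbb P(U_j\le Q^{-j})=\mathbb P(U_j\text{ is among the $k_t$ smallest}).
$$

These probabilities sum to $k_t$. ∎

### 5.2 A bound that does not depend on the horizon

Fix $\eta\in(0,1/2]$ and $\theta>0$, and set

$$
\kappa=1-e^{-\theta},\qquad a=(1-\eta)^2\kappa,\qquad A=\frac{1+\eta}{(1-\eta)a},\qquad\beta=1+\eta,\qquad d=\lceil\eta^{-2}\rceil .
$$

Note that $A\to1$ as $\eta\to0$ and $\theta\to\infty$. For a finite set $I$ of consecutive times, define

$$
G(I)=\sup_{u\in[0,1]}\sum_{j\in I}\big(au-\theta\pi_j(u)\big)\ \ge0 .
$$

This quantity is large when the decisions reveal a shortage of small values of $U$ in $I$.

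For integers $b$, define the *block* $B_b=\{t:\beta^b\le N_t<\beta^{b+1}\}$ and its *window* $I_b=B_{b-d}\cup\dots\cup B_{b-1}$. Write $G_b=G(I_b)$. Since $\beta^{-d}\le\eta$,

$$
|I_b|+1\ge(1-\eta)\beta^b.\tag{8}
$$

For $t\in B_b$, the variable $G_b$ is $\mathcal F_{t-1}$-measurable. Evaluating its supremum at $u=Q_t$ and applying Lemma 5.2 gives $a|I_b|q_t\le\theta k_t+G_b$. Together with (8) and $aq_t\le1$, this yields

$$
N_tq_t\le A(\theta k_t+1+G_b)\,\mathbf 1\{k_t\ge1\}.\tag{9}
$$

Put $w_b=\sum_{t\in B_b}\mathbf 1\{k_t\ge1\}/N_t$, and note that $w_b\le2$. For every $\ell\ge0$, (9) gives

$$
\Psi\le\mathbb E\Bigg[\frac{\sum_{t:k_t\ge1}A(\theta k_t+1+\ell)/N_t}{1\vee\rho_T}\Bigg]+A\,\mathbb E\Bigg[\frac{\sum_bw_b(G_b-\ell)_+}{1\vee\rho_T}\Bigg].\tag{10}
$$

For the ranks in (3), we have $\mathbf 1\{k_t\ge1\}\le k_t\le\alpha_tN_t$. By (1), the first term of (10) is then at most $A(\theta+1+\ell)\alpha$.

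**Lemma 5.3.** *Let $I=\{s+1,\dots,s+M\}$, $\ell\ge0$ and $p\in[1,2]$.*

*(a) We have $\mathbb E[(G(I)-\ell)_+^p\mid\mathcal F_s]\le12\eta^{-1}e^{-\ell}$.*

*(b) If the rules are monotone and $f\ge0$ is a nondecreasing function of the decisions, then*

$$
\mathbb E\Big[f\,(G(I)-\ell)_+^p\,\mathbf 1\Big\{\sum_{j\in I}S_j\le\eta M\Big\}\,\Big|\,\mathcal F_s\Big]\le12\eta^{-1}e^{-\ell}\,\mathbb E[f\mid\mathcal F_s].
$$

*Proof.* We may assume $M\ge1$. By convexity and (6),

$$
\mathbb E[e^{-\theta\pi_j(u)}\mid\mathcal F_{j-1}]\le1-\kappa u\le e^{-\kappa u}.
$$

For (a), take $f=1$ and $\phi_j=e^{\kappa u-\theta\pi_j(u)}$. For (b), take $\phi_j=e^{\kappa u(1-S_j)-\theta\pi_j(u)}$. In both cases $\mathbb E[\phi_j\mid\mathcal F_{j-1}]\le1$. We claim that

$$
\mathbb E\Big[f\prod_{j\in I}\phi_j\,\Big|\,\mathcal F_s\Big]\le\mathbb E[f\mid\mathcal F_s].\tag{11}
$$

This is immediate for (a). For (b), Lemma A.1 gives $\mathbb E[f\mid\mathcal F_j]=v+v'S_j$, where $v,v'\ge0$ are $\mathcal F_{j-1}$-measurable. Since $\phi_jS_j\le S_j$,

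$$
\mathbb E\big[\phi_j\,\mathbb E[f\mid\mathcal F_j]\,\big|\,\mathcal F_{j-1}\big]\le v+v'\bar S_j=\mathbb E[f\mid\mathcal F_{j-1}].
$$

Iterating proves (11).

Now fix $x\ge0$, and let $u_i=(x+i)/(aM)$ for integers $i\ge0$. If $G(I)>x$, a value of $u$ witnessing this lies in some $[u_i,u_{i+1})$ with $u_i\le1$. For that $i$, we have $\theta\sum_{j\in I}\pi_j(u_i)<i+1$. In case (a), and on the indicated event in case (b), the product in (11) at $u=u_i$ is then at least

$$
\exp\{(1-\eta)\kappa Mu_i-i-1\}\ge e^{x+\eta i-1}.
$$

By Markov's inequality and a union bound, the $f$-weighted conditional probability of the event in question is at most

$$
\sum_{i\ge0}e^{1-x-\eta i}\,\mathbb E[f\mid\mathcal F_s]\le6\eta^{-1}e^{-x}\,\mathbb E[f\mid\mathcal F_s].
$$

Integrate this tail bound and use $\Gamma(p+1)\le2$. ∎

Summing (a) over all blocks would cost a factor of order $\log T$. The following key estimate removes it.

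**Proposition 5.4.** *There is a universal constant $C$ such that, for all decision driven rules, all $T$ and all $\ell\ge2$,*

$$
\mathbb E\Bigg[\frac{\sum_b(G_b-\ell)_+}{1\vee\rho_T}\Bigg]\le C\eta^{-6}e^{-(1-\eta)\ell}.
$$

*Proof.* Let $\sigma_b$ be the first $s\in I_b$ with $\sum_{j\in I_b,\,j\le s}c_j\ge1$, or $\infty$ if there is none. Call the window *active* if $\sigma_b<\infty$.

Since $a\le\min(1,\theta)$, (6) gives $au-\theta\pi_j(u)\le c_j$. An inactive window therefore has $G_b\le1$ and contributes nothing. An active window has $G_b\le2+G(I_b\cap(\sigma_b,\infty))$. By Lemma 5.3(a), on $\{\sigma_b<\infty\}$ and for $p\in[1,2]$,

$$
\mathbb E[(G_b-\ell)_+^p\mid\mathcal F_{\sigma_b}]\le\delta:=90\eta^{-1}e^{-\ell}.\tag{12}
$$

Restrict $b$ to one residue class modulo $d$. The windows in this class are disjoint, so at most $\Lambda=\sum_jc_j$ of them are active. Let $\xi_i$ be the value of $(G_b-\ell)_+$ for the $i$th active window, or zero if there is no such window. Then

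$$
\sum_i\xi_i\le\Lambda\,\xi^*,\qquad\text{where }\ \xi^*=\sup_{m\ge1}\frac1m\sum_{i\le m}\xi_i .
$$

Each $\xi_i$ is known by the next activation time. Centering $\xi_i$ at its conditional mean at its own activation time thus gives martingale differences. By (12), these conditional means are at most $\delta$, and the differences have $p$th absolute moments at most $4\delta$. Take $p=1/(1-\eta)$, so that $\sum_ii^{-p}\le p/(p-1)=1/\eta$. Lemma A.2 gives

$$
\|\xi^*\|_p\le\delta+\frac2\eta\Big(\frac{8\delta}\eta\Big)^{1-\eta}\le C\eta^{-3}e^{-(1-\eta)\ell}.
$$

It remains to compare $\Lambda$ with the number of selections. Since $\mathbb E[e^{-S_j}\mid\mathcal F_{j-1}]\le e^{-\bar S_j/2}$, the variable $V=(\frac12\sum_j\bar S_j-\rho_T)_+$ satisfies $\mathbb P(V>x)\le e^{-x}$. Moreover, $\Lambda\le\rho_T+\sum_j\bar S_j\le3\rho_T+2V$. Hence

$$
\big\|\Lambda/(1\vee\rho_T)\big\|_{1/\eta}\le3+2/\eta .
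$$

Apply Hölder's inequality, and sum over the $d\le2\eta^{-2}$ residue classes. ∎

*Proof of the upper bound in Theorem 3.2(ii).* Take $\eta=1/L$, $\theta=\log L$ and $\ell=L+6\log L$. Then $A=1+O(1/L)$. By Proposition 5.4, the second term of (10) is $O(\alpha)$. Therefore, for all decision driven rules,

$$
\Psi\le\alpha\big(L+7\log L+O(1)\big).\tag{13}
$$

For monotone rules, Lemma 5.1 finishes the proof. ∎

The upper bounds in (i) and (iii) are derived from these estimates in Appendices B.2 and B.3.

## 6 FCR Control

The online data can be used safely after a shift of the rank. For $\varepsilon\in(0,1/2]$ and $h\ge0$, replace the rank in (3) by

$$
k_t=\max\big\{0,\ \lfloor(1-\varepsilon)\alpha_tN_t-h\rfloor\big\}.\tag{14}
$$

This procedure calibrates on every available point. It needs only the past decisions, and it never evaluates a selection rule on a calibration point.

**Theorem 6.1.** *(a) There is a universal constant $C$ with the following property. If $\alpha,\varepsilon\in(0,1/2]$ and*

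$$
h\ge\frac C\varepsilon\log\frac1{\alpha\varepsilon},
$$

*then (14) gives $\mathrm{FCR}(T)\le\alpha$ for all $T$, $n$, distributions, monotone rules and LORD-CI levels.*

*(b) Fix $\varepsilon\in(0,1/2]$, and let $\alpha$ be small enough. If $h\le\frac1{30\varepsilon}\log\frac1\alpha$, then there are deterministic thresholds and LORD-CI levels for which (14) gives $\mathrm{FCR}(T)>\alpha$ for some $T$.*

*Proof.* (a) Take $\eta=\theta=\varepsilon/10$. Then $\kappa\ge\theta(1-\eta)$, so $A\theta\le(1-\eta)^{-5}\le(1-\varepsilon/2)^{-1}$. Let $\ell$ be a large universal multiple of $\log(1/(\alpha\varepsilon))$. By Proposition 5.4, the second term of (10) is at most $\varepsilon\alpha/2$.

Choose $C$ so that $h\ge(1+\ell)/\theta$. Whenever $k_t\ge1$,

$$
A(\theta k_t+1+\ell)\le A\theta(k_t+h)\le(1-\varepsilon/2)\,\alpha_tN_t .
$$

By (1), the first term of (10) is at most $(1-\varepsilon/2)\alpha$. Now apply Lemma 5.1.

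(b) Set

$$
h_0=\frac L{30\varepsilon},\qquad k=\Big\lceil\frac{h_0}\varepsilon\Big\rceil,\qquad c=\frac{k+h_0}{1-\varepsilon},\qquad\lambda=(1+5\varepsilon)k .
$$

The level $c/N_t$ yields a rank of at least $k$, and $k\le c\le(1+4\varepsilon)k<\lambda$. Put $x=\lambda+1$. Using $k!\le e\sqrt k\,(k/e)^k$ and $\log(1+y)\ge y-y^2/2$ for $y\ge0$, we get

$$
F_k(x)\ge\frac{e^{-x}x^{k-1}}{(k-1)!}\ge\frac{\sqrt k}{ex}\exp\Big\{-\frac{(x-k)^2}{2k}\Big\}=\alpha^{5/12+o(1)}.
$$

For small $\alpha$, this exceeds $\alpha(\lambda+1)\lambda/c$. Since $F_k$ is decreasing, the intermediate value theorem gives $\lambda'\in(\lambda,\lambda+1)$ with

$$
\int_\lambda^{\lambda'}F_k(y)\,dy=\alpha\lambda'\lambda/c .
$$

Condition (5) follows, and Lemma 4.1 gives $\limsup_T\mathrm{FCR}(T)\ge\alpha\lambda/c>\alpha$. ∎

**Remark 6.2.** A time-independent offset is possible only because the procedure is decision driven. Suppose that rules and levels may depend on past features. Fix any $h$, and let $c=(1+h)/(1-\varepsilon)$.

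In the uniform model, $\mathbb P(N_t\min_{i<t}U_i\ge\lambda)\to e^{-\lambda}>0$. By the Hewitt–Savage law, this event occurs infinitely often almost surely. Wait for such a time with $N=N_t$ large. Then use level $c/N$ for $\lfloor\alpha N/c\rfloor$ steps, and select only the first point with $U\le\lambda/N$.

Condition (1) holds, and the FCP equals one with probability arbitrarily close to $1-e^{-\alpha\lambda/c}$. Since $\lambda$ is arbitrary, the worst-case FCR is one.

## 7 Other Related Work

The closest results are Theorem 4 of Weinstein and Ramdas (2020) and its conformal version in Sale and Ramdas (2025). The former requires the interval rule to be determined by past decisions, and the latter fixes the calibration sample. Bao et al. (2024) also note that the first requirement excludes online calibration data. We know of no earlier counterexample for (3), and no earlier bound on its FCR that is uniform in the horizon.

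Other methods use online data by conditioning on the selection. CAP (Bao et al., 2024) and EXPRESS (Sale and Ramdas, 2025) choose a subset of calibration points. PEMI (Zheng and Jin, 2026) calibrates over permutations that preserve the selection event. All three evaluate selection rules on data other than those to which they were originally applied.

Xu and Ramdas (2024) control the FCR through e-values, and Humbert et al. (2025) adapt thresholds using coverage feedback. Lu et al. (2025) combine a growing calibration set with modified alpha-investing rules to control the marginal false discovery rate. Their decisions are rejections based on the conformal p-values themselves, whereas ours come from an external rule.

Time-uniform quantile and conformal bounds (Howard and Ramdas, 2022; Scharfstein and Kuchibhotla, 2026; Hultberg et al., 2026) protect against an observer of the entire calibration history. Their corrections must grow with time because of iterated-logarithm fluctuations. Remark 6.2 uses the simplest such fluctuation, studied by Robbins and Siegmund (1972). Our geometric blocks and exponential supermartingales are standard in that literature. The step that removes time from our bounds is the charging of active windows to selections in Proposition 5.4.

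The product form in Section 5.1 is the rectangle property familiar from communication complexity. Stopping a running average at a favorable moment, as two of our lower bounds and Proposition 3.1 do, goes back to Chow and Robbins (1965).

## 8 Discussion

The offline restriction in conformal LORD-CI cannot simply be dropped. Dropping it inflates the worst-case FCR by a factor that depends on $\alpha$ and stays bounded in $T$. For monotone rules, the shift (14) removes the inflation.

Our examples are adversarial, and some need very long streams. For monotone rules, (9), Lemma 5.1, and Lemma 5.3(a) applied to the blocks that meet $\{0,\dots,T\}$ give

$$
\mathrm{FCR}(T)\le C\alpha\Big(1+\log\Big(1+\log\Big(1+\frac T{n+1}\Big)\Big)\Big).
$$

The rate in Theorem 3.2(ii) therefore requires a horizon exponential in a power of $1/\alpha$, while the rate in (i) occurs at a polynomial horizon.

Several questions remain. The sequence $(\gamma_i)$ in (i) depends on $\alpha$. For a fixed sequence, Proposition 3.1 proves failure, but we do not determine its size. We have not optimized the constant in Theorem 6.1(a). Finally, our upper bounds use conditional independence, so they do not cover data that are only finitely exchangeable.

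## Appendix A: Preliminaries

**Lemma A.1.** *Let the rules be monotone, and let $f$ be a nondecreasing function of $(S_0,\dots,S_T)$. The mean of $f$, when the process is continued from a history $(s_0,\dots,s_t)$, is nondecreasing in that history.*

*Proof.* Continue two ordered histories with the same future features. By induction, they stay ordered. ∎

The next lemma is a standard inequality of Hájek–Rényi type.

**Lemma A.2.** *Let $(D_i)$ be martingale differences, let $0<v_1\le v_2\le\cdots$ be predictable, and let $p\in(1,2]$. Then*

$$
\Big\|\sup_m\frac{|\sum_{i\le m}D_i|}{v_m}\Big\|_p\le\frac{2p}{p-1}\Big(2\sum_i\mathbb E\Big|\frac{D_i}{v_i}\Big|^p\Big)^{1/p}.
$$

*Proof.* Let $M_m=\sum_{i\le m}D_i/v_i$. Summation by parts gives $|\sum_{i\le m}D_i|\le2v_m\max_{i\le m}|M_i|$. Apply Doob's $L^p$ inequality. Then apply the inequality of von Bahr and Esseen (1965), which states that $\mathbb E|M_m|^p\le2\sum_{i\le m}\mathbb E|M_i-M_{i-1}|^p$ for a martingale started at zero and $1\le p\le2$. ∎

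## Appendix B: Omitted Proofs

### B.1 Lower bound in Theorem 3.2(iii)

*The levels.* Set $\alpha_t=1/N_t$ if some selected time $s<t$ has $t-s\le\alpha N_s$, and set $\alpha_t=0$ otherwise. These levels are monotone. Each selection accounts for a total level of at most $\alpha$, so (1) holds.

*The rules.* Fix $\varepsilon\in(0,1/4)$. Let $K=\lceil\alpha^{-2}\rceil$, $n_j=(n+1)K^j$ and $g_j=\lfloor\alpha n_j\rfloor$. Phase $j\ge1$ consists of the times with $2n_{j-1}<N_t\le2n_j$. Let $T$ be the end of phase $J=\lceil1/\alpha\rceil$.

The rules pass through *rounds*, indexed in increasing order by the integers $i$ with $\alpha^{-\varepsilon}\le(1+\varepsilon)^i\le\alpha^{-(1-\varepsilon)}$. There are $O(L)$ rounds. Put

$$
m_i=\lceil(1+\varepsilon)^i\rceil,\qquad\lambda_i=(1-\varepsilon)\log m_i\le L .
$$

During round $i$, the current phase $j$ probes with threshold $u=\lambda_i/n_j$ while $N_t\le n_j$.

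- If a point is selected, the probe *fails*. The rest of the phase is idle, and round $i$ continues in the next phase.
- Otherwise, a spending stage of $m_ig_j\le n_j$ steps follows. The first of every $g_j$ steps is forced, and the others use threshold $u$.
- At the first unforced selection in a spending stage, the rules *stop* and stay idle forever. If there is none, the next round begins in the next phase.

All remaining steps are idle. These rules are decision driven.

*Each round is reached with high probability.* Let $E_i$ be the event that the spending stage of round $i$ is reached by phase $J$, that each round $i'\le i$ had at most $\varepsilon m_{i'}$ failures, and that no point before this spending stage has $U\le u$. Consider three exceptional events.

- Some round $i$ has more than $\varepsilon m_i$ failures. Each probe in round $i$ succeeds with conditional probability at least $e^{-\lambda_i}/2$. So this event has probability at most $\sum_i\exp(-\varepsilon m_i^\varepsilon/2)=o(1)$.
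- The rules stop. This has probability at most $\sum_i\alpha\lambda_im_i=O(L\alpha^\varepsilon)=o(1)$.
- For some $j\le J$, a point before phase $j$ has $U\le L/n_j$. This has probability at most $2JL/K=o(1)$.

Outside these events, the rounds use $O(\alpha^{-(1-\varepsilon)})<J$ phases in total, and every $E_i$ occurs. Thus $\mathbb P(E_i)=1-o(1)$, uniformly in $i$.

*The errors.* Given $E_i$ and the current phase, the data of the spending stage are fresh. The probability that some unforced point has $U\le u$, while no forced point does, is

$$
\big(1-(1-u)^{m_i(g_j-1)}\big)(1-u)^{m_i}=(1-o(1))\,\alpha\lambda_im_i .
$$

The first such point has the smallest $U$ so far, and its level is $1/N_t$. It is therefore selected and miscovered. The rules then stop, with

$$
\rho_T\le1+(1+\varepsilon)\sum_{i'\le i}m_{i'}\le(1+o(1))\frac{(1+\varepsilon)^2}{\varepsilon}m_i .
$$

These outcomes are disjoint for different $i$. Moreover,

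$$
\sum_i\lambda_i=(1+o(1))\frac{(1-\varepsilon)(1-2\varepsilon)L^2}{2\log(1+\varepsilon)}.
$$

Since $\log(1+\varepsilon)\le\varepsilon$, we obtain

$$
\mathrm{FCR}(T)\ge(1-o(1))\frac{(1-\varepsilon)(1-2\varepsilon)}{(1+\varepsilon)^2}\cdot\frac{\alpha L^2}2 .
$$

Finally, let $\varepsilon\to0$. ∎

### B.2 Upper bound in Theorem 3.2(i)

Fix $\eta$ and $\theta$, and let $C$ denote constants that depend only on them. Take $\ell=\log L$ and $\delta=12/(\eta L)$, which is at most one for small $\alpha$. We show that

$$
\mathbb E\Bigg[\frac{\sum_bw_b(G_b-\ell)_+}{1\vee\rho_T}\Bigg]\le C\alpha.\tag{15}
$$

Lemma 5.1 and (10) then give $\mathrm{FCR}(T)\le A\alpha\log L+C\alpha$. This suffices, because $A$ can be taken arbitrarily close to one.

Call block $b$ *dense* if $\sum_{j\in I_b}S_j>\eta|I_b|$, and *sparse* otherwise. Put $\bar w=\sum_bw_b$. By (1), $\bar w\le\alpha(1\vee\rho_T)$.

*Dense blocks.* If $b$ is dense, (8) gives $1\vee\rho_T\ge\eta\beta^b/4$. Hence $w_b/(1\vee\rho_T)\le\min\{\alpha,8/(\eta\beta^b)\}$. By Lemma 5.3(a), the dense blocks contribute at most

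$$
\delta\sum_{b\ge0}\min\Big\{\alpha,\frac8{\eta\beta^b}\Big\}\le C\delta\alpha L\le C\alpha .
$$

*Sparse blocks.* Let $\zeta_b=(G_b-\ell)_+\mathbf 1\{b\text{ is sparse}\}$. Let $\mathcal H_b$ be generated by the decisions in the blocks $b'<b-d$. By Lemma 5.3(b), for every nondecreasing $f\ge0$,

$$
\mathbb E[f\zeta_b^p\mid\mathcal H_b]\le\delta\,\mathbb E[f\mid\mathcal H_b],\qquad p=1,2.\tag{16}
$$

Since the levels are monotone, each $w_b$ is a nondecreasing function of the decisions. As $1/(1\vee\rho_T)\le\alpha/(\alpha\vee\bar w)$, it remains to prove that

$$
\mathbb E\Big[\frac{\sum_bw_b\zeta_b}{\alpha\vee\bar w}\Big]\le C.\tag{17}
$$

First consider the event $\{\bar w\le1\}$. For $x>0$, let $\chi_b=\mathbf 1\{\sum_{b'<b-d}w_{b'}\le x\}$, which is $\mathcal H_b$-measurable. By (16),

$$
\mathbb E\Big[\mathbf 1\{\bar w\le x\}\sum_bw_b\zeta_b\Big]\le\mathbb E\sum_b\chi_b(w_b\wedge x)\zeta_b\le\delta\,\mathbb E\sum_b\chi_b(w_b\wedge x)\le\delta(d+2)x .
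$$

For the last step, the blocks before the partial sums of $(w_b)$ first exceed $x$ contribute at most $x$, and at most $d+1$ further blocks have $\chi_b=1$.

On $\{\bar w\le1\}$, some $x=2^i\alpha$ with $0\le i\le\lceil\log_2(1/\alpha)\rceil$ satisfies $\bar w\le x\le2(\alpha\vee\bar w)$. Summing over these $x$, the event contributes at most $C\delta L\le C$ to (17).

Now consider $\{\bar w>1\}$. Let $b_1<b_2<\cdots$ enumerate the nonnegative integers in one residue class modulo $d+1$. The variable $x_i=w_{b_i}(\zeta_{b_i}-\delta)$ is $\mathcal H_{b_{i+1}}$-measurable. By (16) and $w_b\le2$,

$$
\mathbb E[x_i\mid\mathcal H_{b_i}]\le0,\qquad\mathbb E[x_i^2\mid\mathcal H_{b_i}]\le4\,\mathbb E[w_{b_i}\mid\mathcal H_{b_i}].
$$

Let $D_i=x_i-\mathbb E[x_i\mid\mathcal H_{b_i}]\ge x_i$, and let $v_i=1+\sum_{i'<i}w_{b_{i'}}$. Since $v_{i+1}\le3v_i$,

$$
\sum_i\frac{w_{b_i}}{v_i^2}\le3\sum_i\Big(\frac1{v_i}-\frac1{v_{i+1}}\Big)\le3 .
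$$

Hence $\sum_i\mathbb E[D_i^2/v_i^2]\le12$. On $\{\bar w>1\}$ we have $v_i\le2\bar w$, and so

$$
\frac{\sum_iw_{b_i}\zeta_{b_i}}{\bar w}\le\delta+2\sup_m\frac{|\sum_{i\le m}D_i|}{v_m}.
$$

By Lemma A.2 with $p=2$, the right side has mean at most $C$. Summing over the $d+1$ classes proves (17), and hence (15). ∎

### B.3 Upper bound in Theorem 3.2(iii)

Again fix $\eta$ and $\theta$, and let $C$ depend only on them. Let $\nu_t=1+\rho_{t-1}$, which is predictable and nondecreasing. For integers $r\ge1$, put

$$
\Phi(r)=\mathbb E\sum_tq_t\mathbf 1\{\nu_t\le r\}.
$$

We first show that

$$
\Phi(r)\le A\alpha r(\log r+C).\tag{18}
$$

The times with $\nu_t\le r$ form an initial segment with at most $r$ selections. By (1), their levels sum to at most $\alpha r$. Since $\mathbb E[c_j\mid\mathcal F_{j-1}]\le2\bar S_j$, we also have $\mathbb E\sum_jc_j\mathbf 1\{\nu_j\le r\}\le2r$.

Each time lies in $d$ windows. So the expected number of $b$ with $\sigma_b<\infty$ and $\nu_{\sigma_b}\le r$ is at most $2dr$. Take $\ell=2+\log r$, and let $\Xi$ be the sum of $(G_b-\ell)_+$ over these $b$. By (12), $\mathbb E[\Xi]\le C$.

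If $t\in B_b$ and $\nu_t\le r$, then either $I_b$ is inactive or $\nu_{\sigma_b}\le r$. In both cases $G_b\le\ell+\Xi$. Thus (9) gives $q_t\le A\alpha_t(\theta+1+\ell+\Xi)$. Summing over $t$ proves (18).

Now let $r_0=\lceil1/\alpha\rceil$, and split the sum in (7) according to whether $\nu_t\le r_0$.

*Times with $\nu_t\le r_0$.* If $e_t>0$, then $S_t=1$ and $\rho_T\ge\nu_t$. By (7), summation by parts and (18), these times contribute at most

$$
\mathbb E\sum_t\frac{q_t}{\nu_t}\mathbf 1\{\nu_t\le r_0\}=\sum_{r<r_0}\frac{\Phi(r)}{r(r+1)}+\frac{\Phi(r_0)}{r_0}\le\frac{A\alpha L^2}2+C\alpha L .
$$

*Times with $\nu_t>r_0$.* Let $D_t=(e_t-\mathbb E[e_t\mid\mathcal F_{t-1}])\mathbf 1\{\nu_t>r_0\}$. Since $\nu_T\le2(1\vee\rho_T)$, these times contribute at most

$$
\Psi+2\,\mathbb E\Big[\frac{|\sum_{t\le T}D_t|}{\nu_T}\Big].
$$

By (7), $\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le q_t\mathbf 1\{\nu_t>r_0\}$. Summation by parts and (18) give

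$$
\sum_t\mathbb E\frac{D_t^2}{\nu_t^2}\le\sum_{r>r_0}\frac{2\Phi(r)}{r^3}\le C\alpha^2L .
$$

By Lemma A.2 and (13), the contribution of these times is at most $C\alpha L$.

Altogether, $\mathrm{FCR}(T)\le A\alpha L^2/2+C\alpha L$. Since $A$ can be taken arbitrarily close to one, the bound follows. ∎
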